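# Size Times Seed Length: Cardinality Sketches with Limited Randomness under Adaptive Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A union-composable cardinality sketch with $k$ registers can be broken by $O(k^2)$ adaptive queries, whatever estimator is applied to it. The defenses that match this bound use fully random hashing or many independent copies, whereas sketches are usually generated from a short seed. We determine how the attack size depends on the seed length $s$.

We design an attack that knows the hash family but not the seed. Against any estimator, it forces relative error above $\epsilon\ge 1/\sqrt k$ on nearly half of $O(\epsilon^2k\min\{s,k\})$ queries. Its running time is exponential in $s$ in general. For bottom-$k$ sketches with the usual linear hash function, it uses $O(\epsilon^2k\log k)$ queries and time polynomial in $k$.

We also show that the product $ks$ cannot be improved. For a universe of $n$ keys and $C\log n\le s\le\epsilon^2k$, there is a bottom-$k$ sketch with an $s$-bit seed and a stateless estimator that are accurate on 90% of $\Omega(\epsilon^2ks)$ adaptive queries. For longer seeds the attack is optimal up to $\operatorname{polylog} n$ factors, provided that $\epsilon^2k\ge\operatorname{polylog} n$.

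## 1 Introduction

A cardinality sketch represents a set $U\subseteq[n]$ by a small summary $S_\rho(U)$ from which $|U|$ can be estimated. The sketch is *composable* when $S_\rho(U\cup V)$ can be computed from $S_\rho(U)$ and $S_\rho(V)$. Bottom-$k$ sketches [BJKST02] and HyperLogLog [FFGM07] are familiar examples. Merging requires every site to hold the same randomness $\rho$, so $\rho$ is long-lived and is preferably short. For queries fixed in advance, very little randomness is needed. A pairwise independent hash function, described by $O(\log n)$ bits, gives relative error $O(1/\sqrt k)$ with $k$ registers [BJKST02, Tho13].

In the adaptive setting, a source issues sets $U_1,\dots,U_r$, each of which may depend on earlier responses. A *query response* (QR) algorithm answers from the sketches $S_\rho(U_t)$. Ahmadian and Cohen [AC24] showed that $\tilde O(k)$ queries defeat the standard estimators for MinHash sketches, and that $\tilde O(k^2)$ queries defeat every estimator. Cohen, Nelson, Sarlós, Singhal and Stemmer [CNS+26] extended the second result to all composable sketches and sharpened it to $O(1+\epsilon^2k^2)$ for relative error $\epsilon$.

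Known defenses match these bounds up to logarithmic factors [HKM+20, GLL+26], but they spend seed bits in proportion to the sketch size. With an $s$-bit seed there is room for at most $s$ independent copies of a sketch, and the generic wrapper then certifies at most about $s^2$ queries. The attacks still ask for $k^2$. We show that the answer is the geometric mean of the two.

### Contributions and Overview

We measure the size of a sketch by its *rank* (Section 3), which is at most the number of registers of a MinHash sketch. A sketch and an estimator *withstand* $r$ queries at accuracy $\epsilon$ if, against every attacker, with probability at least $0.9$ at most $r/10$ responses have relative error above $\epsilon$. The estimator may use any number of private coins. These are not shared among sites and do not count as seed.

**Theorem 1.1.** *There are an absolute constant $C$ and a function $\ell=\operatorname{polylog} n$ such that the following hold for $0<\epsilon\le1/4$ and integers $k\ge\epsilon^{-2}$, $n\ge Ck$ and $s\ge1$.*

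*(a) For every distribution over composable maps of rank at most $k$ with entropy at most $s$ bits, and every $r\ge C\epsilon^2k\min\{s,k\}$, there is an attack of size $r$ with the following guarantee. Against any QR algorithm, with probability at least $0.99$, at least $0.49r$ responses have relative error above $\epsilon$.*

*(b) If $C\log n\le s\le\epsilon^2k$, there is a bottom-$k$ sketch with an $s$-bit seed and a stateless estimator that withstand any $r\le\epsilon^2ks/C$ queries at accuracy $\epsilon$.*

*(c) If $s\ge\ell$ and $\epsilon^2k\ge\ell$, there is a composable sketch of rank at most $k$ with an $s$-bit seed and a stateful estimator that answer $\lfloor\epsilon^2k\min\{s,k\}/\ell\rfloor$ adaptive queries, all with relative error at most $\epsilon$, with probability at least $1-2/n$.*

- In Section 4 we present the attack behind part (a). It improves on the $O(\epsilon^2k^2)$ bound by a factor of order $k/s$. Thus for seeds of length $\operatorname{polylog} k$, no estimator survives more than $\tilde O(k)$ queries, the attack size that [AC24] obtained for the standard estimators. The attack needs to know the hash family and in general enumerates it. For bottom-$k$ sketches with the hash function $ax+b \bmod P$, it runs in time polynomial in $k$ (Corollary 4.2).

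- In Section 5 we present the estimator behind part (b), which matches the attack up to a constant factor. The hash family in (b) is obtained by the probabilistic method. The same estimator works with every $d$-wise independent family, for $C\log n\le d\le\epsilon^2k/C$. In this range, the independence required for $r$ adaptive queries is $r/(\epsilon^2k)$, up to a factor of $O(\log n)$ (Corollary 5.4).

Both proofs track the information that responses reveal about the seed. The attack extracts about $1/(\epsilon^2k)$ bits per query from any accurate QR algorithm. The estimator reveals no more than that, whatever the attacker asks.

## 2 Related Work

The universal attacks of [AC24, CNS+26] descend from fingerprinting codes [BS98, SU15]. They sample queries at a hidden rate, keep a score for each key, and move keys with high scores to a *mask*. We use the same kind of queries, together with the random base set and the determining pool of [CNS+26]. Those attacks do not need to know the hash family, and their bounds do not improve when it is small. Our attack scores whole candidate pools, using exponential weights [LW94].

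Two works on adaptive data analysis also keep track of candidates. Cohen et al. [CKM+26] defeat a given *deterministic* mechanism by repeatedly discarding inconsistent datasets, while setting aside points common to most of the survivors. Our mask is a weighted version of that rule. Their attacker simulates the mechanism, which is not possible against an arbitrary randomized QR algorithm. Rapoport, Cohen and Stemmer [RCS25] attack noise-addition mechanisms on one particular distribution over disjoint datasets. We allow every mechanism and every family of candidates, with arbitrary overlaps.

On the positive side, the wrapper of [HKM+20], the bottom-$k$ estimator of [CSS25] and the mechanism of [GLL+26] are analyzed through differential privacy with respect to independent pieces of randomness. A short seed need not split into such pieces. For correlated data, [BF16, RCS25] answer a linear number of concentrated queries.

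Our analysis uses a change of measure, as in max-information arguments [DFH+15]. We bound the likelihood ratio through the regret of an online learner, an idea related to [HR10, LN23], and we treat the nonlinearity of the estimator as in [KKKS11]. The seed is shortened by subsampling, following Newman [New91]. Part (c) uses the mechanism of [GLL+26] as a black box, through the reduction from sketching to statistical queries of [CSS25].

## 3 Preliminaries

### 3.1 Composable Cardinality Sketches

Following [CNS+26], we say that a composable map $S$ has *rank* at most $k$ if every set $T$ has a *core* $T_0\subseteq T$ with $|T_0|\le k$ and $S(T_0)=S(T)$. By composability, every set between $T_0$ and $T$ has this same sketch. The $k$-mins, bottom-$k$ and $k$-partition sketches, including HyperLogLog, have rank at most $k$. A map generated from an $s$-bit seed has entropy at most $s$.

For bottom-$k$ sketches we use a hash function $h:[n]\to\{1/P,2/P,\dots,1\}$ with $P\ge n$. The sketch of $U$ holds the $\min\{k,|U|\}$ lexicographically smallest pairs $(h(x),x)$ with $x\in U$.

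**Remark 3.1** (Very short seeds). Some lower bound on $s$ is needed in Theorem 1.1(b). Take a core of $[n]$ for each of the $2^s$ seeds. Their union has at most $2^sk$ keys and has the same sketch as $[n]$ under every seed. Hence for $s\le\log_2(n/k)-1$, even non-adaptive estimation fails.

### 3.2 Attack Setup

As in [AC24], we attack a task that is easier than estimation. Their version has $\gamma=1$.

**Problem 3.2** (Soft Threshold $(A,\gamma)$). The response must be $0$ if $|U|\le A$ and $1$ if $|U|\ge(1+\gamma)A$.

For $\epsilon\le1/4$ we have $(1-\epsilon)(1+4\epsilon)>1+\epsilon$. So comparing an estimate with $(1+\epsilon)A$ solves the problem with $\gamma=4\epsilon$, unless the estimate has relative error above $\epsilon$.

In our attack, QR may know $\rho$, the attack algorithm, and all random choices made before the current step. It may keep state and use fresh coins. Its only view of the current query is the sketch. The attacker knows the distribution of $\rho$ and sees only the responses.

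**Lemma 3.3** (Pools, [CNS+26]). *Let $S$ be composable of rank at most $k$, let $N$ be a set of $4A$ keys, and let $H\subset N$ be a uniformly random subset of size $\lfloor A/4\rfloor$. Define the pool*
$$L=\{x\in N\setminus H: S(H\cup\{x\})\ne S(H)\}.$$
*Then $\mathsf E|L|\le16k$, and $S(H\cup V)=S(H\cup(V\cap L))$ for all $V\subseteq N$.*

*Proof.* If $x\in N\setminus L$, adding $x$ to $H$ does not change the sketch. By composability, the same holds for any superset of $H$. This gives the second claim.

If $x\in L$, then $x$ lies in every core of $H\cup\{x\}$. With $j=\lfloor A/4\rfloor$, the number of pairs $(H,x)$ with $x\in L$ is therefore at most $k\binom{4A}{j+1}$. Dividing by $\binom{4A}{j}$ gives $\mathsf E|L|\le k(4A-j)/(j+1)\le16k$. ∎

## 4 Adaptive Attack on Sketches with Short Seeds

The attacker fixes a ground set $N$ and draws the base set $H$. Each possible seed then determines a *candidate* pool. Algorithm 1 maintains a probability distribution $w$ over the candidates. The mask consists of the keys that belong to a weighted majority of them.

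> **Algorithm 1: Candidate-Weighting Attacker**
>
> **Input:** $A,\gamma,r$; sets $H\subset N$; a distribution $w$ on subsets of $N\setminus H$; parameters $\lambda,\eta$.
>
> For $t=1,\dots,r$:
>
> 1. Set $p_x\gets\sum_{J\ni x}w(J)$ for each key $x$. Set $M\gets\{x:p_x>1/2\}$ and $F\gets N\setminus(H\cup M)$.
> 2. Set $q_-\gets\dfrac{(1-\gamma/4)A-|H\cup M|}{|F|}$ and $q_+\gets\dfrac{(1+5\gamma/4)A-|H\cup M|}{|F|}$.
> 3. With probability $\lambda$, draw $q$ uniformly from $[q_-,q_+]$ (a *scoring step*). Otherwise draw $q$ uniformly from $\{q_-,q_+\}$ (a *test step*).
> 4. Form $V$ by including each $x\in F$ independently with probability $q$. Send $H\cup M\cup V$ and receive $Z\in\{0,1\}$.
> 5. In a scoring step, compute for each candidate $J$
> $$G(J)=\sum_{x\in F}\frac{\mathbf 1[x\in J]-p_x}{1-p_x}\,Y_x,\qquad Y_x=(q_+-q_-)\frac{\mathbf 1[x\in V]-q}{q(1-q)} .$$
> Multiply each $w(J)$ by $e^{\eta ZG(J)}$ and normalize.

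**Theorem 4.1** (Utility of Algorithm 1). *For every $\beta\in(0,1/2)$ there is a constant $C_\beta$ with the following property. Let $\gamma\in(0,1]$, $\gamma^2k\ge1$ and $s\ge1$, and let $A$ be an integer with $C_\beta k\le A\le n/4$. Let $S_\rho$ be a random composable map of rank at most $k$ and entropy at most $s$ bits, and let*
$$r\ge C_\beta\,\gamma^2k\min\{s,A\}.$$
*The inputs of Algorithm 1 can be chosen, without knowledge of $\rho$ or QR, so that with probability at least $1-\beta$ at least $(1/2-\beta)r$ responses are incorrect for Soft Threshold $(A,\gamma)$.*

Theorem 1.1(a) follows by taking $\beta=0.01$, $\gamma=4\epsilon$ and $A=\lceil C_\beta k\rceil$.

**Proof Overview.** The details are in Appendix A. To be correct on tests, QR must respond $1$ more often at rate $q_+$ than at rate $q_-$. The fingerprinting identity turns this difference into a correlation between $Z$ and the keys of the true pool $L$.

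It is not enough to reward each candidate for its correlation with $Z$. Candidates overlap, and a strategic QR algorithm can make wrong candidates gain more than $L$ does. The coefficients in Step 5 address this through three properties.

- They equal $1$ on the keys of $J$, so the true pool receives the whole correlation.
- They average to $0$ under $w$, key by key. Whatever QR responds, the total weight changes only to second order.
- Because popular keys are masked, their squares sum to $O(k)$.

While QR is accurate, $\ln w(L)$ therefore gains $\Omega(\eta)-O(\eta^2\gamma^2k)$ per step in expectation. This is $\Omega(1/(\gamma^2k))$ for the best $\eta$. The quantity starts at $-O(s)$ and cannot exceed $0$.

With $2^s$ seeds, a step takes $O(2^sA)$ arithmetic operations. We should not expect polynomial dependence on $s$ in general, since an efficient attacker cannot distinguish a pseudorandom function from a random one. For structured families, however, the number of distinct pools can be much smaller than $2^s$.

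**Corollary 4.2** (Linear hashing). *Consider a bottom-$k$ sketch with $h(x)=(1+((ax+b)\bmod P))/P$, for any $a$, $b$ and $P\ge n\ge Ck$. For $k^{-1/2}\le\epsilon\le1/4$, the conclusion of Theorem 1.1(a) holds for an attack with $O(\epsilon^2k\log k)$ queries and $\operatorname{poly}(k)$ arithmetic operations.*

## 5 An Estimator that Matches the Attack

The standard bottom-$k$ estimator inverts a single order statistic. Algorithm 2 inverts a smoothed order statistic and perturbs the result.

> **Algorithm 2: Smoothed Bottom-$k$ Estimator**
>
> **Input:** a bottom-$k$ sketch $S$ and a noise level $\sigma$. Let $\kappa=k/8$.
>
> 1. If $S$ has fewer than $k$ entries, return their number.
> 2. Find the unique $\tau>0$ with $\sum_{(z,x)\in S}(1-z/\tau)_+=\kappa$.
> 3. Draw a fresh $\xi\sim\mathcal N(0,1)$ and return $(2\kappa/\tau)\,e^{\sigma\xi}$.

We need a Chernoff bound for the hash function, but only down to probability $e^{-d}$. Let $\nu$ be the measure on $\Omega=[n]\times\{1/P,\dots,1\}$ that gives each point mass $1/P$. For $f:\Omega\to\mathbb R$, define
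$$X(f)=\sum_{x\in[n]}f(x,h(x))-\int f\,d\nu,\qquad\Lambda(f)=\int(\cosh f-1)\,d\nu .$$

**Definition 5.1** (Depth). A random hash function has *depth* $d$ if, for every fixed $f$,
$$\Pr\big[X(f)>6(d+\Lambda(f))\big]\le2e^{-d}.$$

**Lemma 5.2** (Seeds for depth $d$). *Let $d\ge2$ be even.*

*(i) Every $d$-wise independent hash function with uniform values has depth $d$.*

*(ii) For $P=n$, there is a hash function of depth $d$ with a seed of $3d+2\log_2n+O(1)$ bits.*

**Theorem 5.3** (Utility of Algorithm 2). *There is an absolute constant $C_0$ with the following property. Suppose that $h$ has depth $d$ and that*
$$C_0\ln k\le d\le k/C_0,\qquad C_0/k\le\sigma^2\le1,\qquad r\le\sigma^2kd/C_0 .$$
*For every attacker, with probability at least $1-e^{-d/500}$, each of the $r$ responses $R_t$ is either exact or satisfies*
$$\big|\ln(R_t/|U_t|)-\sigma\xi_t\big|\le800\sqrt{d/k}.$$

**Analysis Highlights.** The proofs are in Appendix B. We compare the interaction with a simulation whose responses are independent of $h$. A simulation centered at the true cardinality is not adequate, because the attacker gradually builds up a bias in the sketches. Our simulation is centered at the prediction of an online learner that sees only the queries and responses.

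The learner maintains a function $\theta$ on $\Omega$. Large prediction errors make $X(\theta)$ large, so that $\theta$ becomes a witness against Definition 5.1. Until such a witness appears, the errors are small and the likelihood ratio between the two processes is at most $e^{d/2}$. In the simulation, a witness has probability $O(e^{-d})$ per step. It is therefore also unlikely in the real interaction.

*Proof of Theorem 1.1(b).* Take $\sigma=\epsilon/12$ and $d=2\lfloor s/C'\rfloor$, where $C'$ is a large constant and $C$ is large compared with $C'$. The hash function of Lemma 5.2(ii) then needs at most $s$ bits. Theorem 5.3 applies for $r\le\epsilon^2ks/C$, and $s\le\epsilon^2k$ gives $800\sqrt{d/k}\le\epsilon/4$.

On the event of the theorem, a response with $|\xi_t|\le3$ is within a factor $e^{\epsilon/2}\le1+\epsilon$ of the truth. Since $\Pr[|\xi_t|>3]<0.003$, Markov's inequality bounds the probability of more than $r/10$ other responses by $0.03$. ∎

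**Corollary 5.4** (Required independence). *There is a constant $C_1$ such that the following holds for $k\le n$, $\epsilon\le1/4$ and even $d$ with $C_1\ln n\le d\le\epsilon^2k/C_1$. With any $d$-wise independent uniform hash function and a suitable $\sigma$, Algorithm 2*

*(i) withstands any $r\le\epsilon^2kd/C_1$ queries at accuracy $\epsilon$;*

*(ii) answers any $r\le\epsilon^2kd/(C_1\ln n)$ adaptive queries, all with relative error at most $\epsilon$, with probability at least $1-1/n$.*

*Conversely, if $n\ge Ck$ and the hash function is a random polynomial of degree less than $d$ over a field of size $\Theta(n)$, then every estimator fails after $O(\epsilon^2kd\log n)$ queries.*

*Proof.* Part (i) is the preceding argument with Lemma 5.2(i). For (ii), take $\sigma=\epsilon/(12\sqrt{\ln n})$. All $r\le n^2$ noise values satisfy $|\xi_t|\le3\sqrt{\ln n}$, except with probability $2n^{-2.5}$. The converse is Theorem 1.1(a) with $s=O(d\log n)$. ∎

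Appendix C derives Theorem 1.1(c) from this corollary.

## 6 Conclusion

For fixed accuracy, $n\ge Ck$, and $s$ and $k$ at least a large multiple of $\log n$, the best composable sketch of rank $k$ with an $s$-bit seed withstands $\Theta(k\min\{s,k\})$ queries from a computationally unbounded attacker. The quadratic bound of [AC24] is the case $s\ge k$. One of its factors of $k$ is the number of queries needed to extract a bit, and the other is the number of bits to extract.

Three questions remain. The first is to find an explicit hash family of depth $d$ with seed length $O(d+\log n)$. The second is whether the logarithmic gap in Corollary 5.4 can be closed. The third is whether polynomial hashing of large degree admits an attack of size $\tilde O(kd)$ that runs in polynomial time.

## Appendix A: Analysis of the Attack

In Sections A.1 and A.2 we fix the map and a base set $H$ with $|H|\le A/4$. We assume that all candidates have size at most $m\le A/8$, and that the true pool $L$ is one of them.

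### A.1 A single step

Since $\sum_xp_x\le m$, we have $|M|\le2m$. Hence $|H\cup M|\le A/2$ and $7A/2\le|F|\le4A$. It follows that
$$\tfrac1{16}\le q_-<q_+\le\tfrac9{16},\qquad q_+-q_-\le\tfrac{3\gamma}7 .\tag{1}$$

Condition on the entire history before step $t$. By Lemma 3.3, the sketch depends on $V$ only through $V\cap L$. So QR responds $1$ with some probability $\phi(V\cap L)$, where $\phi$ depends neither on $q$ nor on the type of the step. Define
$$g(q)=\sum_{T\subseteq L\cap F}\phi(T)\,q^{|T|}(1-q)^{|L\cap F|-|T|},\qquad a_t=g(q_+)-g(q_-).$$
Let $W_t$ be the normalizing factor in Step 5, with $W_t=1$ in a test step. Put $v=24\gamma^2m$.

**Lemma A.1** (Score gap). *We always have $W_t\ge1$. Conditioned on the history and on the step being a scoring step,*
$$\mathsf E[ZG(L)]=a_t,\qquad\mathsf E[G(L)^2]\le2v,\qquad\mathsf E[\ln W_t]\le\eta^2v .$$

*Proof.* Write $c_x(J)=(\mathbf 1[x\in J]-p_x)/(1-p_x)$ and fix $q$. The $Y_x$ are independent with mean zero. By (1), each lies in an interval of length at most $\frac{3\gamma}7\cdot\frac{256}{15}\le8\gamma$.

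For $x\in F\setminus L$, the variable $Y_x$ is independent of $Z$. For $x\in F\cap L$ we have $c_x(L)=1$. Differentiating $g$ term by term gives
$$\mathsf E[ZG(L)\mid q]=\sum_{x\in L\cap F}\mathsf E[ZY_x\mid q]=(q_+-q_-)\,g'(q).$$
Averaging over $q\in[q_-,q_+]$ proves the identity.

For $x\in F\setminus J$ we have $p_x\le1/2$, so $c_x(J)^2=(p_x/(1-p_x))^2\le2p_x$. Hence every candidate satisfies $\sum_{x\in F}c_x(J)^2\le3m$. This gives $\mathsf E[G(J)^2]\le3m(4\gamma)^2=2v$. By Hoeffding's lemma it also gives
$$\mathsf E\,e^{\eta G(J)}\le\exp\big(\eta^2\cdot3m\cdot(8\gamma)^2/8\big)=e^{\eta^2v}.$$

Finally, $\sum_Jw(J)c_x(J)=0$ for every $x\in F$. So $\sum_Jw(J)G(J)=0$ for every outcome of $V$. By Jensen's inequality, $W'=\sum_Jw(J)e^{\eta G(J)}\ge1$. Since $W_t$ equals $1$ or $W'$, we have $1\le W_t\le W'$. Therefore $\mathsf E\ln W_t\le\ln\mathsf EW'\le\eta^2v$. ∎

### A.2 Forcing errors

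**Lemma A.2.** *Let $\lambda\le1/10$ and $\gamma^2m\ge2/\lambda$. Suppose that the initial weight of $L$ is at least $e^{-s_0}$, where $s_0\ge1$. Take*
$$r\ge9s_0v/\lambda^6,\qquad\eta=\sqrt{s_0/(vr)} .$$
*Then with probability at least $1-3\lambda$, at least $(1/2-3\lambda)r$ responses are incorrect.*

*Proof.* Let $\Gamma_t=ZG(L)$ in a scoring step and $\Gamma_t=0$ otherwise. The final weight of $L$ is at most $1$, so
$$\eta\sum_t\Gamma_t\le s_0+\sum_t\ln W_t .\tag{2}$$
By Lemma A.1, the last sum is nonnegative and has expectation at most $r\eta^2v=s_0$. It is therefore at most $s_0/\lambda$, except with probability $\lambda$.

The variables $\Gamma_t-\lambda a_t$ are martingale differences with variance at most $2v$. By Chebyshev's inequality, except with probability $\lambda$,
$$\sum_t\Gamma_t\ge\lambda\sum_ta_t-\sqrt{2vr/\lambda}.$$
When both bounds hold, (2) gives
$$\eta\lambda\sum_ta_t\le s_0+\frac{s_0}\lambda+\sqrt{\frac{2s_0}\lambda}\le\frac{3s_0}\lambda,
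\qquad\text{so}\qquad
\frac1r\sum_ta_t\le\frac3{\lambda^2}\sqrt{\frac{s_0v}r}\le\lambda .\tag{3}$$

In a test step, the query size has mean $(1-\gamma/4)A$ or $(1+5\gamma/4)A$, and variance at most $|F|/4\le A$. It falls on the wrong side of its threshold with probability at most $16/(\gamma^2A)\le\lambda$. A low test thus produces an error with probability at least $g(q_-)-\lambda$, and a high test with probability at least $1-g(q_+)-\lambda$. So the conditional probability of an error in step $t$ is at least
$$(1-\lambda)\Big(\frac{1-a_t}2-\lambda\Big).$$
Under (3), these probabilities sum to at least $(1/2-2\lambda)r$.

The number of errors minus the sum of their conditional probabilities is a martingale with variance at most $r/4$. It is below $-\lambda r$ with probability at most $1/(4\lambda^2r)\le\lambda$. ∎

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Set $\lambda=\beta/5$, $m=16k/\lambda$ and $s_0=\min\{s,4A\}/\lambda$. Fix any $N$ of size $4A$, draw $H$ as in Lemma 3.3, and let $L_\rho$ be the pool of $S_\rho$.

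Let $\pi_H$ be the distribution of $L_\rho$ given $H$. The initial weights are $\pi_H$ conditioned on the pool having size at most $m$. If that event has probability zero, we put all the weight on the empty set.

By Lemma 3.3 and Markov's inequality, $|L_\rho|\le m$ except with probability $\lambda$. Given $H$, the pool is a function of the map and is a subset of $N$. Its entropy is therefore at most $\min\{s,4A\}$ bits. By Markov's inequality again, $\ln(1/\pi_H(L_\rho))\le s_0$ except with probability $\lambda$.

When both events hold, the initial weight of $L_\rho$ is at least $e^{-s_0}$. For large enough $C_\beta$ we have $A\ge8m$ and $r\ge9s_0v/\lambda^6$, so Lemma A.2 applies. The total failure probability is at most $5\lambda=\beta$. ∎

*Proof of Corollary 4.2.* Take $\beta=0.01$ and $\gamma=4\epsilon$, with $\lambda$ and $m$ as above. Let $A=\lceil8m\rceil=O(k)$ and $N=\{1,\dots,4A\}$.

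Given $H$, the pool depends only on the order of the pairs $(h(x),x)$ for $x\in N$. This is the order of the fractional parts of $ux+u'$, with ties broken by key, where $(u,u')=(a/P,b/P)\bmod1$.

Consider the lines that meet the unit square and have the form $ux+u'=i$ or $u(x-y)=i$, where $x,y\in N$ are distinct and $i$ is an integer. There are $O(A^2)$ such lines. Their arrangement has $O(A^4)$ faces of all dimensions, and the faces can be listed in time polynomial in $A$. On each face, all the values $\lfloor ux+u'\rfloor$ and all the signs of $u(x-y)-i$ are constant. Hence so is the order.

Use uniform initial weights on the resulting pools of size at most $m$. Except with probability $\lambda$ over $H$, the true pool is among them. Lemma A.2 then applies with $s_0=O(\log k)$. ∎

## Appendix B: Analysis of the Estimator

### B.1 Hash functions of depth $d$

*Proof of Lemma 5.2.* (i) We use the moment method, as in [SSS95]. Suppose first that $h$ is fully independent, and write $X=X(f)$ and $\Lambda=\Lambda(f)$. Applying $y\le e^{y-1}$ to each key's factor gives
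$$\mathsf Ee^{\pm X}\le\exp\int(e^{\pm f}-1\mp f)\,d\nu\le e^{2\Lambda}.$$
Hence $\Pr[|X|>2\Lambda+y]\le2e^{-y}$, and so $\mathsf E(|X|-2\Lambda)_+^d\le2\,d!\le d^d$. It follows that $(\mathsf EX^d)^{1/d}\le2\Lambda+d$. This moment is the same under $d$-wise independence. Markov's inequality gives
$$\Pr[|X|>e(2\Lambda+d)]\le e^{-d}.$$

(ii) Identify $h$ with the indicator vector of its graph in $\mathbb R^{nP}$. The events in Definition 5.1 are then halfspaces, a class of VC dimension at most $nP+1$.

For a class of VC dimension $D$, an i.i.d. sample of any size above $O(D/\alpha^2)$ approximates the probabilities of all events in the class within $\alpha$, with probability at least $1/2$ [LLS01]. Apply this to the fully independent distribution, with $\alpha=e^{-d}$. By the proof of (i), each event has probability at most $e^{-d}$. We obtain a multiset of $O(n^2e^{2d})$ functions, of size a power of two, on which each event has frequency at most $2e^{-d}$. The seed selects a uniform member. ∎

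We record one consequence of depth $d$. Let $E\subseteq\Omega$, and suppose $\nu(E)\le K$ and $d\le K$. The functions $f=\pm\sqrt{d/K}\,\mathbf 1_E$ have $\Lambda(f)\le d$, and therefore
$$\Pr\big[|X(\mathbf 1_E)|>12\sqrt{dK}\big]\le4e^{-d}.\tag{4}$$

### B.2 A single query

From now on we assume the hypotheses of Theorem 5.3, with $C_0$ sufficiently large. Put $\delta=400\sqrt{d/k}$, so that $\delta\le1/4$ and $\delta\kappa=50\sqrt{dk}$. For a set $U$ with $|U|\ge k$, define
$$\tau^*=2\kappa/|U|,\qquad I_U=[(1-\delta)\tau^*,(1+\delta)\tau^*],\qquad u_{U,\tau}(x,z)=\mathbf 1[x\in U](1-z/\tau)_+,$$
$$c_U(z)=|\{x\in U:h(x)\le z\}|,\qquad B_U(\tau)=\sum_{x\in U}\Big(1-\frac{h(x)}\tau\Big)_+=\frac1\tau\int_0^\tau c_U(z)\,dz .$$

We say that $h$ is *good for $U$* if $|c_U(j/|U|)-j|\le13\sqrt{dk}$ for $j=1,\dots,k$. For $z\le1$, the mass $\nu(U\times(0,z])$ lies in $[|U|z-1,|U|z]$. So by (4), for a fixed $U$, the function $h$ is good except with probability $4ke^{-d}$.

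**Lemma B.1** (Good draws). *If $h$ is good for $U$, then the value $\tau$ computed by Algorithm 2 lies in $I_U$ and satisfies $B_U(\tau)=\kappa$. Moreover, $dB_U/d\ln\tau\in[\kappa/2,3\kappa/2]$ almost everywhere on $I_U$.*

*Proof.* By monotonicity, $|c_U(z)-|U|z|\le14\sqrt{dk}$ for all $z\le k/|U|=4\tau^*$. On $I_U$ we therefore have
$$|B_U(\tau)-\kappa\tau/\tau^*|\le14\sqrt{dk}<\delta\kappa .$$
So $B_U$ takes the value $\kappa$ in $I_U$. Since $c_U((1+\delta)\tau^*)<k$, the sum in Algorithm 2 agrees with $B_U$ on $I_U$.

The function $B_U$ is continuous and piecewise smooth. Its derivative with respect to $\ln\tau$ is $c_U(\tau)-B_U(\tau)$, which is within $28\sqrt{dk}$ of $\kappa\tau/\tau^*$. It is thus within $2\delta\kappa\le\kappa/2$ of $\kappa$. ∎

For $\theta:\Omega\to\mathbb R$, define the *predicted* sum
$$\hat B_{U,\theta}(\tau)=\int u_{U,\tau}\,(1+12\sinh\theta)\,d\nu .$$

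**Lemma B.2.** *If $\Lambda(\theta)\le2d$, then $\hat B_{U,\theta}$ takes the value $\kappa$ in $I_U$.*

*Proof.* For $\tau\in I_U$, the integral $\int u_{U,\tau}\,d\nu$ is within $1$ of $\kappa\tau/\tau^*$, and the support of $u_{U,\tau}$ has mass at most $k$. With $\psi=\cosh\theta-1$ we have $|\sinh\theta|\le\psi+\sqrt{2\psi}$. By Cauchy–Schwarz,
$$\Big|\int u_{U,\tau}\sinh\theta\,d\nu\Big|\le\Lambda(\theta)+\sqrt{2k\Lambda(\theta)}\le4\sqrt{dk}.$$
Hence $|\hat B_{U,\theta}(\tau)-\kappa\tau/\tau^*|\le49\sqrt{dk}<\delta\kappa$ on $I_U$. The claim follows by continuity. ∎

### B.3 The learner

By fixing its coins, we may assume that the attacker is deterministic. We may also assume that every query has at least $k$ keys, since the attacker already knows the response to a smaller query. Let $\tau_t$ be the value computed in step $t$, and let
$$y_t=\ln R_t=\ln(2\kappa/\tau_t)+\sigma\xi_t .$$

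The learner is used only in the analysis. It starts from $\theta_1=0$. In step $t$, it takes $\hat\tau_t$ to be the smallest solution of $\hat B_{U_t,\theta_t}(\tau)=\kappa$ in $I_{U_t}$, or the midpoint of $I_{U_t}$ if there is none. It then sets
$$\hat y_t=\ln\frac{2\kappa}{\hat\tau_t},\qquad\zeta_t=\frac{y_t-\hat y_t}\sigma,\qquad f_t=\frac{200\,\zeta_t}{\sigma\kappa}\,u_{U_t,\hat\tau_t},\qquad\theta_{t+1}=\theta_t+f_t .$$
Note that $U_t$, $\theta_t$ and $\hat y_t$ are functions of $y_1,\dots,y_{t-1}$ alone. Define also
$$\Delta_t=\frac{\ln(\hat\tau_t/\tau_t)}\sigma,\qquad D_t=\frac{B_{U_t}(\hat\tau_t)-\kappa}{\sigma\kappa},\qquad V_t=\sum_{i\le t}\Delta_i^2 .$$
Then $\zeta_t=\Delta_t+\xi_t$. Both $\Delta_t$ and $D_t$ are determined by $h$ and $\xi_1,\dots,\xi_{t-1}$.

We call step $t$ *regular* if $h$ is good for $U_t$ and $X(\theta_t)\le6(d+\Lambda(\theta_t))$. We call the noise *typical* if, for all $t\le r$,
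$$\sum_{i\le t}\xi_i\Delta_i\le\frac{V_t}2+\frac d{400},\qquad-\sum_{i\le t}\xi_iD_i\le\frac14\sum_{i\le t}D_i^2+\frac d{200},\tag{5}$$
$$\sum_{i\le r}\xi_i^2\le2r+4d,\qquad|\xi_t|\le\sqrt{2d}.\tag{6}$$

For a predictable sequence $b_i$, the process $\exp\sum_{i\le t}(b_i\xi_i-b_i^2/2)$ is a nonnegative martingale of mean $1$. Its maximal inequality, with $b_i=\Delta_i$ and with $b_i=-D_i/2$, shows that (5) fails with probability at most $2e^{-d/400}$. The identity $\mathsf Ee^{\xi^2/4}=\sqrt2$ and the Gaussian tail bound show that (6) fails with probability at most $(2r+1)e^{-d}$.

**Lemma B.3** (Prediction error). *If the noise is typical and steps $1,\dots,t$ are regular, then $V_t\le d/5$.*

*Proof.* In a regular step $i$, both $\tau_i$ and $\hat\tau_i$ lie in $I_{U_i}$. Hence
$$|\Delta_i|\le3\delta/\sigma=1200\sqrt{d/(\sigma^2k)}\le\sqrt d/10 .\tag{7}$$
Together with (6), this gives $|\zeta_i|\le2\sqrt d$ and $\|f_i\|_\infty\le1600|\zeta_i|/(\sigma k)\le1/2$.

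We prove by induction on $j\le t$ that
$$49V_{j-1}+6\Lambda(\theta_j)\le8d .\tag{8}$$
This is trivial for $j=1$. Suppose it holds for all indices below $j$, and fix $i<j$. Then $\Lambda(\theta_i)\le2d$, so Lemma B.2 gives $\hat B_{U_i,\theta_i}(\hat\tau_i)=\kappa$. Lemma B.1 gives $D_i=\omega_i\Delta_i$ for some $\omega_i\in[1/2,3/2]$.

Consider the potential $\Psi_i=X(\theta_i)-12\Lambda(\theta_i)$. From the definition of $f_i$,
$$X(f_i)-12\int f_i\sinh\theta_i\,d\nu=\frac{200\,\zeta_i}{\sigma\kappa}\Big(B_{U_i}(\hat\tau_i)-\hat B_{U_i,\theta_i}(\hat\tau_i)\Big)=200\,\zeta_iD_i .$$
Since $\|f_i\|_\infty\le1/2$ and the support of $f_i$ has mass at most $k$, Taylor's theorem gives
$$\Lambda(\theta_{i+1})-\Lambda(\theta_i)-\int f_i\sinh\theta_i\,d\nu\le\int f_i^2\cosh\theta_i\,d\nu\le\|f_i\|_\infty^2(k+2d)\le2k\|f_i\|_\infty^2 .$$
With $K=24\cdot1600^2$, we obtain
$$\Psi_{i+1}-\Psi_i\ge200\,\zeta_iD_i-\frac{K\zeta_i^2}{\sigma^2k}.$$

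We now sum over $i<j$. By (5),
$$\sum_{i<j}\zeta_iD_i\ge\sum_{i<j}\Big(\omega_i-\frac{\omega_i^2}4\Big)\Delta_i^2-\frac d{200}\ge\frac{V_{j-1}}4-\frac d{200}.$$
By (6) and the assumptions $\sigma^2k\ge C_0$ and $r\le\sigma^2kd/C_0$, for $C_0\ge12K$ we have
$$\frac K{\sigma^2k}\sum_{i<j}\zeta_i^2\le\frac K{\sigma^2k}\big(2V_{j-1}+4r+8d\big)\le V_{j-1}+d .$$
Since $\Psi_1=0$, it follows that $\Psi_j\ge49V_{j-1}-2d$. On the other hand, step $j$ is regular, so $\Psi_j\le6d-6\Lambda(\theta_j)$. This proves (8).

Finally, (7) and (8) give $V_t\le8d/49+d/100\le d/5$. ∎

### B.4 Proof of Theorem 5.3

Let $\mathsf Q$ be the law of the following simulation. The function $h$ has its usual distribution, and each $y_t$ is drawn from $\mathcal N(\hat y_t,\sigma^2)$ given the earlier responses. Under $\mathsf Q$, the pair $(U_t,\theta_t)$ is independent of $h$. Therefore
$$\mathsf Q[\text{step }t\text{ is not regular}]\le(4k+2)e^{-d}.$$

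The logarithm of the density of the real law of $(h,y_1,\dots,y_t)$ with respect to $\mathsf Q$ is
$$\mathcal L_t=\sum_{i\le t}\frac{\zeta_i^2-\xi_i^2}2=\sum_{i\le t}\xi_i\Delta_i+\frac{V_t}2 .$$
Suppose that the noise is typical and that step $t+1$ is the first step that is not regular. By (5) and Lemma B.3, $\mathcal L_t\le V_t+d/400\le d/2$.

Both $\mathcal L_t$ and the regularity of step $t+1$ are determined by $(h,y_1,\dots,y_t)$. Hence
$$\Pr[\mathcal L_t\le d/2\text{ and step }t+1\text{ is not regular}]\le e^{d/2}(4k+2)e^{-d}.$$
Summing over $t=0,\dots,r-1$, the probability that some step is not regular is at most
$$2e^{-d/400}+(2r+1)e^{-d}+r(4k+2)e^{-d/2}\le e^{-d/500}.$$
The last inequality uses $r\le k^2$ and $d\ge C_0\ln k$.

When all steps are regular, Lemma B.1 gives $\tau_t\in I_{U_t}$ for every $t$. Thus
$$\big|\ln(R_t/|U_t|)-\sigma\xi_t\big|=\Big|\ln\frac{2\kappa}{|U_t|\,\tau_t}\Big|\le2\delta=800\sqrt{d/k}.\qquad∎$$

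## Appendix C: Longer Seeds

We use the following result.

**Theorem C.1** ([GLL+26, Theorem 1.2]). *For $\alpha,\beta\in(0,1)$, there is a mechanism that receives*
$$\big(\sqrt r/\alpha+1/\alpha^2\big)\operatorname{polylog}\big(2r/(\alpha\beta)\big)$$
*independent samples from an unknown distribution on a finite domain. With probability at least $1-\beta$, it estimates the means of all of $r$ adaptively chosen $[0,1]$-valued functions within $\alpha$.*

The mechanism accesses each function only through its values on the samples. This property is also used in [CNS+26, Section 1.3.1].

*Proof of Theorem 1.1(c).* We may assume $s\le k$. Let $r=\lfloor\epsilon^2ks/\ell\rfloor$. All hash functions below are random polynomials over a field whose size $P\in[n^2,2n^2)$ is a power of two. For a large constant $C_2$, set
$$d=2\Big\lfloor\frac s{C_2\ln^2n}\Big\rfloor,\qquad k'=\lfloor k/2\rfloor,\qquad\epsilon_0=\sqrt{\frac{C_1d\ln n}{k'}} .$$
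Increasing $C_2$ makes $\epsilon_0$ smaller than any given constant. We take $\ell$ to be a sufficiently large polylogarithm, so in particular $d\ge C_1\ln n$.

*The coarse sketch.* Keep a bottom-$k'$ sketch with a $d$-wise independent hash function. If $\epsilon\ge\epsilon_0$, Corollary 5.4(ii) already gives $\Omega(\epsilon^2ks/\log^3n)$ queries, and we are done.

Otherwise $r\le\epsilon_0^2ks/\ell\le d^2$. Corollary 5.4(ii) then provides, for all $r$ queries, estimates $\tilde R$ with relative error at most $\epsilon_0$, except with probability $1/n$. Queries with fewer than $k'$ keys are answered exactly, so assume $|U|\ge k'$.

*The fine sketches.* In addition, keep $d$ bottom-$m$ sketches, where $m=\lfloor k/(2d)\rfloor$. Their hash functions are drawn independently, and each is $d'$-wise independent with $d'=2\lceil2\ln n\rceil\le m$. The total rank is at most $k'+dm\le k$. The total seed length is $O(d\log^2n)$, which is at most $s$ for large $C_2$. Note that $\epsilon_0=\Theta(\sqrt{\ln n/m})$.

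Given an accurate coarse estimate, put $z=m/(2\tilde R)$. Then $|U|z$ is within $\epsilon_0m$ of $m/2$. For a fresh $d'$-wise independent hash function, the count $c_U(z)$ has mean within $|U|/P\le1/n$ of $|U|z$. By (4), except with probability $4n^{-4}$, it lies in the interval
$$[m/2-\mu,\ m/2+\mu],\qquad\mu=C_3\epsilon_0m,$$
where $C_3\ge1$ is an absolute constant. For large $C_2$ we have $\mu\le m/4$.

Let $\bar c$ be the count clipped to this interval. Then $|\mathsf E\bar c-|U|z|\le2/n$. Since clipping occurs below $m$, the value $\bar c$ can be computed from a bottom-$m$ sketch.

*Refining the estimate.* Apply Theorem C.1 with the $d$ fine hash functions as the samples. The analyst consists of the attacker together with the coarse sketch and its estimator, whose randomness is independent of the samples. For each query, submit the function $(\bar c-m/2+\mu)/(2\mu)$. Use the parameters $\beta=1/n$ and
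$$\alpha=\frac{\epsilon m}{16\mu}=\Theta(\epsilon/\epsilon_0).$$
The answer determines $|U|z$ within $\epsilon m/8+2/n\le\epsilon|U|z$. Dividing by $z$ gives an estimate of $|U|$ with relative error at most $\epsilon$.

Since $\epsilon^2k\ge\ell$ and $s=O(d\log^2n)$, the number of samples required is at most
$$\Big(\epsilon_0\sqrt{ks/\ell}+\epsilon_0^2/\epsilon^2\Big)\operatorname{polylog}n\le\frac d{\sqrt\ell}\operatorname{polylog}n,$$
where the polylogarithmic factors do not depend on the choice of $\ell$. This is at most $d$ for large enough $\ell$. The total failure probability is at most $2/n$. ∎
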